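# Two-Dimensional Deep ReLU CNNs under General Padding: Position Encoding, Universality and Exact Minimum Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how padding affects the expressive power of two-dimensional ReLU convolutional neural networks (CNNs) with $3\times3$ kernels. We first show that every channelwise padding rule that does not wrap around the image reveals absolute position, even if the rule is nonlinear or random. With three more layers and a constant factor in width, such a rule reproduces any zero-padded CNN exactly, outside an event of arbitrarily small probability. We then identify all functions that can be approximated uniformly under zero, replicate and reflect padding, and we find the exact minimum depth for each of three standard output heads. On $d\times d$ images, global average pooling followed by a nonlinear head needs exactly $\lfloor d/4\rfloor+1$ layers with zero padding and exactly $\lfloor d/2\rfloor$ with replicate padding. With reflect padding it needs $\lfloor d/2\rfloor$ layers when $d$ is odd, and it is never universal when $d$ is even.

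## 1 Introduction

A convolutional layer applies the same kernel at every pixel. At the border of the image the kernel reaches missing values, which are supplied by a padding rule. The usual choices are zero, replicate, reflect and circular padding. In fully convolutional networks, and in classifiers that end with global average pooling [6], padding is the only operation that treats some pixels differently from others. This paper addresses two questions about it: which rules allow a CNN to recover absolute position, and what can be approximated under each rule at a given depth?

The first question has been studied experimentally, with differing conclusions. Islam, Jia and Bruce [8] and Kayhan and van Gemert [11] observed that zero-padded CNNs encode absolute position, and Alsallakh et al. [1] traced spatial biases of trained networks to padding. Islam et al. [9] compared the standard modes and reported that reflect and replicate padding give little or no signal about the location of the border. Using a different measurement, Lin et al. [13] found consistent positional patterns under all commonly used schemes.

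The existing theory concerns zero and circular padding. Zhou [17] and He, Li and Xu [5] proved universality for CNNs with a final fully connected layer, which has direct access to position. Under circular padding, CNNs approximate the translation-equivariant maps [14, 16]. Hwang and Kang [7] proved that zero-padded fully convolutional networks approximate all continuous tensor-to-tensor maps, and that the minimum depth for signals of length $d\ge4$ and three-tap kernels is $d-1$. Zero-padded convolutional flows are treated in [18]. To our knowledge, neither the approximable functions nor the minimum depth were known for replicate or reflect padding. For pooled networks, we know of no determination of the minimum depth even under zero padding.

Our contributions are the following.

1. **Position encoding under general padding.** Suppose the values padded on one side do not depend on the border pixels of the opposite side. Then any zero-padded CNN of depth $L$ can be reproduced exactly, with high probability, at depth $L+3$ (Theorem 1).

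2. **Characterization of the approximable functions.** For replicate and reflect padding we describe the uniform closure of the networks. The only obstructions come from images that are constant, respectively of period two, along an axis (Theorem 2).

3. **Exact minimum depth.** For three padding modes and three heads, we find the smallest depth at which the full closure is reached. With pooling and a nonlinear head, zero padding needs half the depth of the other two modes (Theorem 2).

The constructions use one-hot shift kernels. Under zero padding, shifting an image past the border and back erases part of it. Hwang and Kang [7] and Fang, Shi, Xu and Zhou [4, Appendix C] use this technique to isolate single pixels. Under other rules the erased values are replaced by values that depend on the image, so there is no fixed marker at the border. We detect the border by comparing the shifted and returned image with the original. Whether the comparison succeeds depends on the image, and most of the work lies in finding exactly when and at what depth it does. The reduction from approximation to separation follows a method familiar from graph neural networks [2, 15].

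The results concern expressive power, and we make no claim about what training finds. The minimum depths allow any number of channels.

Section 2 introduces the networks and the target classes. Section 3 states the main results, Section 4 proves them, and Section 5 concludes. The appendices contain the proofs of three propositions and two technical lemmas.

## 2 Preliminaries

### 2.1 Notations

Fix integers $d\ge4$ and $c\ge1$. We write $m:n=\{m,\dots,n\}$, $\Lambda=(1:d)^2$ and $\Omega=[0,1]^{c\times d\times d}$. The value of an image $X\in\Omega$ at the pixel $i=(i_1,i_2)$ is $X(i)\in[0,1]^c$. For a direction $e\in\{\pm e_1,\pm e_2\}$, the corresponding border is
$$B_e=\{i\in\Lambda:i+e\notin\Lambda\}.$$
The ReLU function is $\sigma(t)=\max\{t,0\}$. A *measure* is a finite signed Borel measure, $f_*\mu$ is its image under $f$, and $\delta_x$ is a point mass.

### 2.2 2D ReLU CNNs with Padding

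**Padding rules.** A padding rule is a measurable map that extends an array $Z\in\mathbb R^\Lambda$ to $(0:d+1)^2$. It is applied to each channel separately. It may vary between layers and channels, and it may depend on a random seed independent of the input.

A rule is *non-wrapping* if, for each direction $e$, the values placed on $B_e+e$ do not depend on the entries of $Z$ on $B_{-e}$. Examples include constant padding, mirroring, local extrapolation, and noise whose parameters are estimated near the padded side. Circular padding is excluded.

**Standard modes.** We index three non-wrapping modes by $p\in\{0,1,2\}$. Mode $p=0$ is zero padding. For $p=1$ (replicate) and $p=2$ (reflect), in each coordinate the index $0$ is read as $p$, and the index $d+1$ is read as $d+1-p$.

**Layers.** For $s\in\{-1,0,1\}^2$, let $(S^sZ)(i)$ be the value of the padded array at $i+s$. A CNN of depth $L\ge1$ is defined by
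$$h^0(X)=X,\qquad h^l(X)=\sigma\Big(\sum_sK^l_s\,S^sh^{l-1}(X)+b^l\Big),\quad l\in1:L.$$
The matrices $K^l_s$ act on channels, and the bias $b^l$ is shared by all pixels. The width is the largest number of channels among $h^1,\dots,h^L$.

**Heads.** Put $\bar h(X)=d^{-2}\sum_ih^L(X)(i)$. For mode $p$ and depth $L$, we define three classes as uniform closures on $\Omega$, over all widths and weights.

- $\mathcal P^L_p\subset C(\Omega,\mathbb R^\Lambda)$ is the closure of the *pixelwise* outputs $\big(a\cdot h^L(X)(i)+a_0\big)_{i\in\Lambda}$.
- $\mathcal A^L_p\subset C(\Omega)$ is the closure of the *pooled affine* outputs $a\cdot\bar h(X)+a_0$.
- $\mathcal N^L_p\subset C(\Omega)$ is the closure of the *pooled nonlinear* outputs $\varphi(\bar h(X))$, where $\varphi$ is a fully connected ReLU network.

An identity layer can be appended to any CNN, so the classes increase with $L$. Also $\mathcal A^L_p\subset\mathcal N^L_p$.

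### 2.3 Periodic Images and Target Classes

Let $p\in\{1,2\}$ and $r\in\{1,2\}$. An array $Z$ is *periodic along axis $r$* if $Z(i+pe_r)=Z(i)$ whenever both pixels lie in $\Lambda$. Let $\Omega_r$ be the closed set of such images. For such arrays put
$$\theta_rZ=S^{e_r}Z=S^{-e_r}Z.$$
For $p=1$, this is the identity. For $p=2$, it exchanges the two alternating lines.

Define $\mathcal P_0=C(\Omega,\mathbb R^\Lambda)$. For $p\in\{1,2\}$, let $\mathcal P_p$ consist of all $F\in C(\Omega,\mathbb R^\Lambda)$ such that, for $r=1,2$ and $X\in\Omega_r$,
$$F(X)\text{ is periodic along axis }r,\qquad F(\theta_rX)=\theta_rF(X).$$

For scalar outputs put $\mathcal G_p=C(\Omega)$, with one exception. If $p=2$ and $d$ is even, put
$$\mathcal G_2=\{F\in C(\Omega):F(\theta_rX)=F(X)\text{ for }r=1,2\text{ and }X\in\Omega_r\}.$$
Every continuous map that vanishes on $\Omega_1\cup\Omega_2$ satisfies these conditions.

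## 3 Main Results

**Theorem 1.** *Fix a non-wrapping padding rule, a random image $X\in\Omega$ with a density, and $\epsilon>0$. For every zero-padded CNN $h$ of depth $L$ and width $W$, there are a matrix $Q$ and a CNN $g$ using the given rule, of depth $L+3$ and width at most $\max\{9W+4,c+8\}$, such that*
$$\mathbb P\big(Q\,g(X)(i)=h(X)(i)\text{ for all }i\in\Lambda\big)\ge1-\epsilon.$$

The matrix $Q$ can be absorbed into any of the heads.

**Theorem 2.** *Let $d\ge4$ and $p\in\{0,1,2\}$. For every $L\ge1$,*
$$\mathcal P^L_p\subset\mathcal P_p,\qquad\mathcal A^L_p\subset\mathcal G_p,\qquad\mathcal N^L_p\subset\mathcal G_p.$$
*Each inclusion is an equality if and only if $L$ is at least the corresponding entry below.*

| Head | Zero | Replicate | Reflect |
|---|---|---|---|
| Pixelwise, $\mathcal P_p^L$ | $d-1$ | $d-1$ | $d-1$ |
| Pooled affine, $\mathcal A_p^L$ | $\lceil d/2\rceil$ | $\lceil d/2\rceil$ | $\lceil d/2\rceil$ |
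| Pooled nonlinear, $\mathcal N_p^L$ | $\lfloor d/4\rfloor+1$ | $\lfloor d/2\rfloor$ | $\lfloor d/2\rfloor$ |

**Remark 1 (Wrapping).** The non-wrapping hypothesis cannot be dropped from Theorem 1. Under circular padding and a uniformly distributed input, the feature vector has the same law at every pixel.

**Remark 2 (Parity).** Pooled reflect-padded CNNs are universal exactly when $d$ is odd. For even $d$, no depth or width distinguishes the two checkerboard images.

**Remark 3 (Receptive field).** The receptive field has side $2L+1$. With zero padding and a nonlinear head, pooling local features, as in [3], becomes universal when that side is about $d/2$. The other two modes require a side of about $d$.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) Let $\rho_e(i)=\min\{n\ge1:i+ne\notin\Lambda\}$. A CNN of depth $L+3$ and width at most $\max\{40,c+8\}$, with a pixelwise linear readout, outputs $\min\{L,\rho_e(i)\}$ for all pixels and all four directions with probability at least $1-\epsilon$.*

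*(b) Every continuous $F:\Omega\to\mathbb R^\Lambda$ is a limit in probability of pixelwise CNNs of depth $d+2$.*

*Proof.* Under zero padding, the recursion $z^1=1$, $z^{l+1}=S^ez^l+1$ gives $z^l=\min\{l,\rho_e\}$. Applying Theorem 1 to these four channels proves (a). Part (b) follows from Theorem 1 and $\mathcal P^{d-1}_0=\mathcal P_0$. ∎

We now compare these statements with earlier work. The top-left entry of the table is essentially the result of Hwang and Kang [7], whose last layer is a linear convolution. We include it for comparison. The other eight entries, and the classes $\mathcal P_1$, $\mathcal P_2$ and $\mathcal G_2$, appear to be new. The bottom-left entry has a one-dimensional combinatorial counterpart: two words of length at most $2k-1$ coincide if every factor of length at most $k$ occurs equally often in them [10].

The two theorems are consistent with both sets of experiments cited above. For almost every image, any non-wrapping rule exposes the border, in line with [13]. Uniformly over images, replicate and reflect padding are strictly weaker than zero padding, in line with [9].

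## 4 Proofs of Main Results

Theorem 1 is proved by a direct construction. For Theorem 2, we first describe all the information that can reach a pixel. Fix $p$ and $L$, and define the multi-channel arrays
$$V^1(X)=\big((S^sX)_s,\ \mathbf 1\big),\qquad V^{l+1}(X)=\big(S^sV^l(X)\big)_s,$$
where $\mathbf 1$ is a constant channel. The *view* of pixel $i$ is $V(X,i)=V^L(X)(i)$. For a measure $\mu$ on $\Omega$, put
$$T\mu=\sum_{i\in\Lambda}V(\cdot,i)_*\mu.$$
Thus $T\delta_X$ is the multiset of views of $X$. The following criteria are proved in Appendix A.

**Proposition 1.** *Let $F$ be continuous on $\Omega$.*

*(a) $F\in\mathcal P^L_p$ if and only if $V(X,i)=V(Y,j)$ implies $F(X)(i)=F(Y)(j)$.*

*(b) $F\in\mathcal A^L_p$ if and only if $T\mu=0$ implies $\int F\,d\mu=0$.*

*(c) $F\in\mathcal N^L_p$ if and only if $T\delta_X=T\delta_Y$ implies $F(X)=F(Y)$.*

**Views under zero padding.** Let $\tilde X$ be the extension of $X$ by zero to $\mathbb Z^2$. The *window* at $i$ is $(\tilde X(i+t))_{t\in(-L:L)^2}$. Define the *label* of a coordinate by $\lambda(t)=*$ if $t\in L:(d+1-L)$, and $\lambda(t)=t$ otherwise.

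The view carries exactly the same information as the window together with $\lambda(i_1)$ and $\lambda(i_2)$. Indeed, the shifts of $\mathbf 1$ record which walks of $L-1$ steps from $i$ stay in $\Lambda$, and this is equivalent to the labels. An $L$-fold shift of $X$ is the value of $\tilde X$ at the end of a walk, multiplied by the indicator that its first $L-1$ steps stay in $\Lambda$. Coordinatewise monotone walks give all window entries.

**Views under replicate and reflect padding.** Let $p\in\{1,2\}$, and begin in one dimension. A *route* is a sequence $u\in\{-1,0,1\}^L$, whose sum we denote by $\bar u$. Shorter routes are completed with zeros. Let $t\cdot u$ be the endpoint of the route started at $t\in1:d$, where a step to $0$ lands at $p$ and a step to $d+1$ lands at $d+1-p$. The view of a word $x\in A^d$, over any alphabet $A$, is
$$v(x,t)=\big(x(t\cdot u)\big)_u.$$

Let $\tilde x$ extend $x$ to $\mathbb Z$ by continuing its first $p$ letters periodically to the left and its last $p$ letters periodically to the right. A monotone route satisfies $x(t\cdot u)=\tilde x(t+\bar u)$. Hence the view contains the window $(\tilde x(t+s))_{s\in-L:L}$.

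A *defect* of $x$ is an integer $b$ with $\tilde x(b)\ne\tilde x(b+p)$. All defects lie in $1:(d-p)$, and reversing the word sends $b$ to $d+1-p-b$. A word without defects is *periodic*, and $\theta$ denotes its translation by one step.

For an image, $\tilde X$ denotes this extension applied in both coordinates. Define the *strip* $X^{[s]}$ as the word whose $t$-th letter is $v(X(t,\cdot),s)$. The shifts of $\mathbf 1$ are constant and can be omitted, so
$$V(X,i)=v\big(X^{[i_2]},i_1\big).\tag{4.1}$$

The next two propositions are proved in Appendices B and C.

**Proposition 2.** *Let $p\in\{1,2\}$. If $v(x,t)=v(y,t')$ and $t<t'$, then $x$ has no defect $b\le L-t$, and $y$ has no defect $b\ge2d+2-p-L-t'$.*

**Proposition 3.** *Let $p\in\{1,2\}$ and $2L\ge d$. Let $A$ be a compact metric space and $B\subset A$ a closed, possibly empty, subset. Let $\mu$ be a measure carried by the words in $A^d$ that have a letter outside $B$. Suppose that the restriction of $\sum_tv(\cdot,t)_*\mu$ to the views that have a letter outside $B$ is zero.*

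*If $p=1$ or $d$ is odd, then $\mu=0$. Otherwise $\mu$ is carried by the periodic words, $\theta_*\mu=-\mu$, and $\sum_tv(\cdot,t)_*\mu=0$.*

### Proof of Theorem 1

Let $Z$ be the first channel of $X$. The first three layers carry $X$ unchanged and compute the four borders.

The first layer forms $G_e=\sigma(S^eZ)$ for each direction $e$. The second forms $\sigma(D_e)$ and $\sigma(-D_e)$, where
$$D_e=S^{-e}G_e-Z.$$
If $i\notin B_{-e}$, then $D_e(i)=G_e(i-e)-Z(i)=0$.

The array $G_e$ does not depend on the entries of $Z$ on $B_{-e}$: the shift discards them, and by assumption the padded values that enter $G_e$ do not depend on them. Hence, for $i\in B_{-e}$, the value $D_e(i)$ equals $-Z(i)$ plus a function of the other entries and the seed. By Fubini's theorem it is nonzero almost surely.

Choose $\eta>0$ so that, with probability at least $1-\epsilon/2$, we have $|D_e(i)|\ge\eta$ for all $e$ and all $i\in B_{-e}$. On this event the third layer computes
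$$n_{-e}:=\sigma\big(1-\eta^{-1}[\sigma(D_e)+\sigma(-D_e)]\big)=1-\mathbf 1_{B_{-e}}.$$
These layers use at most $c+8$ channels. All later layers carry the four channels $n_e$ unchanged.

The *type* of a pixel $i$ is the set $\{e:i\in B_e\}$. There are nine types. For a type $\tau$, the array
$$q_\tau=\sum_{e\in\tau}n_e+\sum_{e\notin\tau}(1-n_e)$$
is zero at pixels of type $\tau$ and at least one elsewhere. Let $\mathcal S_\tau$ be the set of steps $s$ for which $i+s\in\Lambda$ at pixels of type $\tau$. With $K^l_s$ and $b^l$ the weights of $h$, define layer $l+3$ by
$$g^l_\tau=\sigma\Big(\sum_{s\in\mathcal S_\tau}\sum_{\tau'}K^l_s\,S^sg^{l-1}_{\tau'}+b^l-M_l\,q_\tau\Big).$$
For $l=1$, the sum over $\tau'$ is replaced by a single term with $X$ in place of $g^0_{\tau'}$.

Choose $M_1,\dots,M_L>0$ successively. Each $M_l$ is taken so large that, except with probability $\epsilon/(2L)$, it bounds all entries of the expression preceding $-M_lq_\tau$, for all $\tau$. Then $g_\tau^l$ vanishes at pixels of other types. At pixels of type $\tau$ it reads no padded value, and the omitted terms are exactly those that vanish under zero padding. By induction, $\sum_\tau g^l_\tau=h^l(X)$ for all $l$, with probability at least $1-\epsilon$. The matrix $Q$ sums over $\tau$. ∎

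### Proof of Theorem 2

**Step 1: The inclusions.** Let $p\in\{1,2\}$. Shifts and pointwise operations preserve periodicity along axis $r$, and they commute with $\theta_r$ on periodic arrays. Hence $\mathcal P_p^L\subset\mathcal P_p$. If $p=2$ and $d$ is even, $\theta_r$ permutes the pixel values of a periodic array, so it preserves their average. This gives the other two inclusions.

By monotonicity, it remains to prove equality at each listed depth and failure at the depth just below it. In the examples, all input channels are equal, and a scalar word $x$ stands for the image $X(i)=x(i_1)$.

**Step 2: The pixelwise head.** The map $F(X)(i)=\max_jX_1(j)$, where $X_1$ is the first channel, belongs to $\mathcal P_p$. At depth $d-2$, the view of $(1,1)$ does not depend on $X(d,d)$. Thus $F\notin\mathcal P_p^{d-2}$.

Now let $L=d-1$ and $V(X,i)=V(Y,j)$. Both windows cover the whole image. For $p=0$ no label equals $*$, so $i=j$ and $X=Y$.

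For $p\in\{1,2\}$, equality of the windows extends by periodic continuation to
$$\tilde X(i+t)=\tilde Y(j+t)\qquad(t\in\mathbb Z^2).\tag{4.2}$$
Suppose $\Delta=j_1-i_1\ge1$. The strips $X^{[i_2]}$ and $Y^{[j_2]}$ contain every line of their images. By (4.2), if $b$ is a defect of the first strip, then $b+\Delta$ is a defect of the second. Proposition 2 and (4.1) then give
$$d-i_1\le b\le d+2-p-j_1-\Delta=d-i_1+2-p-2\Delta<d-i_1,$$
a contradiction. Thus $X,Y\in\Omega_1$.

By symmetry, $X,Y\in\Omega_r$ whenever $i_r\ne j_r$. Equation (4.2) now says that $Y=\theta_1^{\,i_1-j_1}\theta_2^{\,i_2-j_2}X$, where a zeroth power is the identity. Every $F\in\mathcal P_p$ therefore satisfies $F(Y)(j)=F(X)(i)$, and Proposition 1(a) applies.

**Step 3: The pooled affine head, sufficiency.** Let $L=\lceil d/2\rceil$ and $T\mu=0$. By Proposition 1(b), we must show that $\mu$ annihilates $\mathcal G_p$.

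*Zero padding.* The pixels with both labels $*$ form the set $C=(L:d+1-L)^2$. Writing $w_i(X)$ for the window at $i$, we obtain
$$\sum_{i\in C}(w_i)_*\mu=0.\tag{4.3}$$
The pixel $i^*=(d+1-L,d+1-L)$ is the unique maximizer of $i_1+i_2$ on $C$. Its window covers $\Lambda$, so $w_{i^*}$ is injective.

For $X\ne0$, put $m(X)=\min\{j_1+j_2:X(j)\ne0\}$. Assume that $\mu$ vanishes on $\{m<n\}$. Restrict (4.3) to the windows in which the least value of $t_1+t_2$, over offsets $t$ with a nonzero entry, is $n-i_1^*-i_2^*$. A pixel $i\ne i^*$ contributes only through images with $m<n$, and $i^*$ contributes through $\{m=n\}$. Hence $\mu$ vanishes on $\{m=n\}$. By induction $\mu$ is a multiple of $\delta_0$, and (4.3) forces $\mu=0$.

*Replicate and reflect padding.* By (4.1), we have $T=T_1T_2$, where both factors are operators of the kind in Proposition 3. The operator $T_2$ treats an image as a word whose letters are the lines $X(\cdot,s)$, and its views are the strips. The operator $T_1$ treats a strip as a word along axis 1. If $p=1$ or $d$ is odd, both are injective by Proposition 3 with $B=\emptyset$, so $\mu=0$.

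Let $p=2$ and let $d$ be even. Proposition 3 shows that $\nu=T_2\mu$ is carried by periodic strips and that $\theta_*\nu=-\nu$. Write $\mu=\mu'+\mu''$, where $\mu''$ is the restriction of $\mu$ to $\Omega_1$.

Let $B$ be the set of periodic lines. A strip is periodic exactly when all its lines lie in $B$. Both $\nu$ and $T_2\mu''$ are carried by such strips, and hence so is $T_2\mu'$. Proposition 3, with this $B$, shows that $\mu'$ is carried by $\Omega_2$, that $(\theta_2)_*\mu'=-\mu'$, and that $T_2\mu'=0$. In particular $\mu'$ annihilates $\mathcal G_2$.

It follows that $T_2\mu''=\nu$, and so
$$T_2\big(\mu''+(\theta_1)_*\mu''\big)=\nu+\theta_*\nu=0.$$
By Proposition 3 again, $\mu''+(\theta_1)_*\mu''$ annihilates $\mathcal G_2$. For $F\in\mathcal G_2$ this says that $2\int F\,d\mu''=0$. Hence $\int F\,d\mu=0$.

**Step 4: The pooled affine head, necessity.** Let $L=\lceil d/2\rceil-1$.

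Suppose $d=2L+2$. For $a,b\in\{0,1\}$, let $X_{ab}$ equal $a$ at $(1,1)$, $b$ at $(d,1)$, and zero elsewhere. No view depends on both $a$ and $b$. Hence $\mu=\sum_{a,b}(-1)^{a+b}\delta_{X_{ab}}$ satisfies $T\mu=0$. The image $X_{11}$ is not periodic along either axis, so a sufficiently narrow bump function at $X_{11}$ belongs to $\mathcal G_p$. Its integral against $\mu$ is nonzero.

Suppose $d=2L+1$. Define
$$\begin{aligned}x_{ab}&=(a,0,\dots,0,b,0),&y_{ab}&=(0,a,0,\dots,0,b)&&\text{for }p\in\{0,2\},\\x_{ab}&=(a,0,\dots,0,b,b),&y_{ab}&=(a,a,0,\dots,0,b)&&\text{for }p=1.\end{aligned}$$
In each mode, $\tilde y_{ab}(t+1)=\tilde x_{ab}(t)$ for all $t$. Consider the nonzero measure
$$\mu=\sum_{a,b\in\{0,1\}}(-1)^{a+b}\big(\delta_{x_{ab}}-\delta_{y_{ab}}\big).$$

A walk whose first coordinate starts in $L:(L+2)$ can step outside $1:d$ in that coordinate only at its last step. For fixed $i_2$, the views at these pixels are therefore given by one and the same function of the window. Thus the views of $x_{ab}$ at $i_1\in\{L,L+1\}$ cancel those of $y_{ab}$ at $i_1+1$. Every other view is independent of $a$ or of $b$, so it cancels in the alternating sum. Hence $T\mu=0$. Since $\mathcal G_p=C(\Omega)$ for odd $d$, Proposition 1(b) gives $\mathcal A_p^L\ne\mathcal G_p$.

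**Step 5: The pooled nonlinear head, sufficiency.**

*Zero padding.* Let $L=\lfloor d/4\rfloor+1\ge2$, so that $d\le4L-1$. Let $\mathcal L$ be the span of the following functionals on $\mathbb R^d$:
$$x\mapsto\sum_{t:\,\lambda(t)=\lambda_0}\tilde x(t+s),\qquad\lambda_0\text{ a label},\ |s|\le L.$$
The multiset $T\delta_X$ determines $(\ell\otimes\ell')(X)$, channel by channel, for all $\ell,\ell'\in\mathcal L$.

The labels $L-1$ and $d+2-L$ provide the evaluations $x(t)$ for $t\le2L-1$ and for $t\ge d+2-2L$. At most one coordinate is missing. Summing over all labels with $s=0$ provides $\sum_tx(t)$. Hence $\mathcal L$ contains all linear functionals, and $T\delta_X$ determines $X$. Proposition 1(c) applies.

*Replicate and reflect padding.* For even $d$, the claim follows from Step 3. Let $d=2L+1\ge5$ and $T\delta_X=T\delta_Y$. We show that $X=Y$. Put $\ell_u(x)=\sum_tx(t\cdot u)$.

For $p=2$, Lemma 3 in Appendix D shows that the $\ell_u$ span all functionals on $\mathbb R^d$. Summing the views of $X$ gives every $(\ell_u\otimes\ell_{u'})(X)$, so $X=Y$.

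For $p=1$, let $m_X(t)=\sum_s\delta_{v(X(t,\cdot),s)}$ be the multiset of one-dimensional views of the line $X(t,\cdot)$. Regard $m_X$ as a word whose letters are measures. By (4.1), $\ell_u(m_X)$ is the image of $T\delta_X$ under a coordinate projection. Thus $\ell_u(m_X-m_Y)=0$ for all $u$. Lemma 3 gives an integer-valued measure $\nu$ of total mass zero with
$$m_X(t)-m_Y(t)=\begin{cases}\nu,&t\ne L+1,\\(1-d)\nu,&t=L+1.\end{cases}\tag{4.4}$$

Suppose $\nu\ne0$. Then $\nu$ has both a positive and a negative atom. In each of the central lines $X(L+1,\cdot)$ and $Y(L+1,\cdot)$, at least $d-1$ positions therefore share one view.

Such a line is constant. The $d-1$ positions carry the same value. If the remaining position carried another value, a neighbour would see it at offset $+1$ or $-1$, while no other of the $d-1$ positions would see it at that offset.

Consequently, the atoms of $m_X(L+1)-m_Y(L+1)$ have masses in $\{0,\pm d\}$. They are multiples of $d-1$, so they vanish, contradicting $\nu\ne0$.

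Thus $\nu=0$, and corresponding lines $x=X(t,\cdot)$ and $y=Y(t,\cdot)$ have the same multiset of views. Apply Lemma 3 once more, now to the word $s\mapsto\delta_{x(s)}-\delta_{y(s)}$. This word has the form (4.4) for some integer-valued measure, and its central letter has masses in $\{0,\pm1\}$. Hence the word is zero and $x=y$. This proves $X=Y$.

**Step 6: The pooled nonlinear head, necessity.** In each case we give two images that have the same multiset of views and are separated by a function in $\mathcal G_p$.

*Zero padding.* Let $L=\lfloor d/4\rfloor$. Let $x$ and $y$ be the indicator words of the positions $2L$ and $2L+1$. All coordinates in $L:(3L+1)$ have label $*$. Match $t$ with $t+1$ for $t\in L:3L$, match $3L+1$ with $L$, and match every other coordinate with itself. This bijection preserves windows and labels, so the multisets agree.

*Replicate and reflect padding.* Let $L=\lfloor d/2\rfloor-1$. We specify $\tilde X$ on $\mathbb Z^2$ and put $\tilde Y(t,s)=\tilde X(t-1,s)$.

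1. For $p=1$, let $\tilde X(t,s)=1$ if $t=L+1$, and $0$ otherwise.
2. For $p=2$ and $d=2L+3$, let $\tilde X(t,s)=t\bmod2$ for $t\le L+1$, and $(t+1)\bmod2$ for $t\ge L+2$.
3. For $p=2$ and $d=2L+2$, let $\tilde X(t,s)=0$ when $t-L$ is odd. When $t-L$ is even, let it be $s\bmod2$ for $t\le L$, and $(s+1)\bmod2$ for $t\ge L+2$.

Along axis 1, the defects of $X$ are $L$ and $L+1$ in cases 1 and 2, and only $L$ in case 3. Those of $Y$ are larger by one. All of them lie in $L:(d+1-p-L)$, and there are no defects along axis 2. In particular, the formulas are the periodic continuations of their restrictions to $\Lambda$.

By Lemma 2 in Appendix D, applied along both axes, all views of $X$ and $Y$ are given by one and the same function of the window. Hence $V(X,(t,s))=V(Y,(t+1,s))$ for $t<d$.

It remains to match the line $i_1=d$ of $X$ with the line $i_1=1$ of $Y$. In cases 1 and 2, we have $\tilde X(d+t,s)=\tilde X(t,s)$ for $|t|\le L$, so $(d,s)$ matches $(1,s)$. In case 3, we have $\tilde X(d+t,s)=\tilde X(t,s+1)$ for $|t|\le L$, so $(d,s)$ matches $(1,s')$ whenever $s-s'$ is odd. Since $d$ is even in that case, these matches can be chosen bijectively. Thus $T\delta_X=T\delta_Y$.

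In cases 1 and 2, we have $X\ne Y$ and $\mathcal G_p=C(\Omega)$. In case 3, the function
$$F(Z)=\sum_{s=1}^d\|Z(L+2,s)-Z(L,s)\|$$
vanishes on $\Omega_1$ and is invariant under $\theta_2$, so it belongs to $\mathcal G_2$. It satisfies $F(X)>0=F(Y)$. Proposition 1(c) completes the proof. ∎

## 5 Conclusion

Replacing zero padding by another non-wrapping rule does not prevent a CNN from computing absolute position. Three layers recover the border with high probability, after which every zero-padded computation can be reproduced. The standard modes do differ in the uniform norm. Replicate and reflect padding are constrained on periodic images, and they double the depth required by a pooled network with a nonlinear head.

Several questions remain open. We have not determined how many channels are needed for a given accuracy at the minimum depth, nor the exact depths for larger or strided kernels. For circular padding, the corresponding question for the pooled nonlinear head is to find the smallest window size for which the multiset of windows determines every image on the torus up to translation.

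## Appendix A. Proof of Proposition 1

We use the classical theorem that ReLU networks with one hidden layer are dense in $C(K)$ for every compact $K\subset\mathbb R^n$ [12].

**Lemma 1.** *For every CNN of depth $L$, there is a continuous $\psi$ with $h^L(X)(i)=\psi(V(X,i))$ for all $X$ and $i$. Conversely, for every continuous real function $\psi$, pixelwise outputs of depth $L$ approximate $\psi(V(X,i))$ uniformly in $X$ and $i$.*

*Proof.* The first claim is clear for $L=1$. Suppose $h^l=\psi_l(V^l)$ pointwise. In all three modes,
$$S^sh^l=(S^s\mathbf 1)\,\psi_l(S^sV^l).$$
Since $V^l$ contains the channel $\mathbf 1$, both $S^s\mathbf 1$ and $S^sV^l$ are parts of $V^{l+1}$. The claim follows by induction.

For the converse, the entries of $V^l$ are nonnegative. Hence the first $L-1$ layers can compute $V^{L-1}$ exactly using shift kernels, with the constant channel supplied by a bias. Each channel of layer $L$ is then $\sigma$ of an arbitrary affine function of $V(X,i)$. The same is true directly when $L=1$. The set of views is compact, so [12] applies. ∎

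*Proof of Proposition 1.* Necessity in (a), (b) and (c) follows from the first part of Lemma 1. We prove sufficiency.

For (a), $V$ is a continuous map on the compact space $\Omega\times\Lambda$, so it is a quotient map onto its image. A continuous function that is constant on its fibres has the form $\psi\circ V$ with $\psi$ continuous. Lemma 1 applies.

For (b), Lemma 1 shows that $\mathcal A_p^L$ is the closure of the linear space of functions
$$f_\psi(X)=\sum_i\psi(V(X,i)).$$
Since $\int f_\psi\,d\mu=\int\psi\,d(T\mu)$, the annihilator of this space is $\ker T$. The Hahn–Banach and Riesz theorems give the claim.

For (c), the functions $f_\psi$ include the constants, and they separate $X$ from $Y$ exactly when $T\delta_X\ne T\delta_Y$. By the Stone–Weierstrass theorem, $F$ is a uniform limit of polynomials in finitely many $f_\psi$. Approximate these $f_\psi$ by CNNs run in parallel, and approximate the polynomial by the head. ∎

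## Appendix B. Proof of Proposition 2

Let $1\le b\le L-t$. Consider the route that takes $t$ steps to the left and then $b$ steps to the right.

Started at $t$, its last left step meets the border and lands at $p$. It therefore reads $\tilde x(p+b)$. Started at $t'>t$, it does not meet the left border, so it reads $\tilde y(t'-t+b)$. The latter is the window entry at offset $b-t$, and equality of the windows makes it equal to $\tilde x(b)$.

Since the views agree, $\tilde x(b+p)=\tilde x(b)$. This proves the first assertion. The second follows by reversing both words and exchanging their roles. ∎

## Appendix C. Proof of Proposition 3

Write $\nu=\sum_tv(\cdot,t)_*\mu$. For a non-periodic word $x$ with first defect $\alpha$ and last defect $\beta$, define its *core* as $(x(\alpha),\dots,x(\beta+p))$. The core has length $n\in(p+1):d$ and contains every letter of $x$. The word is determined by its core and $\alpha$.

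Define the core of a window in the same way, using the pairs of entries at distance $p$ inside the window. A window of $x$ has a core of length at most $n$. Equality holds exactly when the window covers $\alpha:(\alpha+n-1)$, and the two cores then coincide.

Below we restrict $\nu$ only to sets of views on which every contributing view contains all letters of its word. Such views have a letter outside $B$, so these restrictions are zero by hypothesis.

We show by downward induction on $n$ that $\mu$ vanishes on the words with core length $n$. Assume this for all larger lengths, and put $q=d-n+1$. For $\alpha\in1:q$, let $E_\alpha$ be the set of words with core length $n$ and first defect $\alpha$. Let $\mu_\alpha$ be the image of $\mu|_{E_\alpha}$ under the core map. This map is injective on $E_\alpha$, so it suffices to show that every $\mu_\alpha$ is zero.

**The sum vanishes.** Put $r=\min\{L,n-1\}$. For every $\alpha\in1:q$, the position $\alpha+r$ lies in $1:d$. Its window covers the core, because $n-1\le2L$. Restrict $\nu$ to the views whose window has a core of length $n$ starting at offset $-r$, and map each view to that core. This gives
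$$\sum_{\alpha=1}^q\mu_\alpha=0.\tag{C.1}$$

**The off-centre terms vanish.** Let $\alpha\le q/2$ and $t=\max\{1,\alpha+n-1-L\}$. The window at $t$ covers the core. Moreover,
$$\alpha+t\le L.\tag{C.2}$$
If $t=1$, this follows from $\alpha\le(d-1)/2<L$. Otherwise it follows from $2\alpha\le q\le2L-n+1$.

Suppose that $x\in E_\alpha$ and $v(y,t')=v(x,t)$, where $y$ is periodic or has core length at most $n$. Equality of the windows shows that $y$ has the same core as $x$, with first defect $\alpha'=\alpha+t'-t$. If $t'>t$, Proposition 2 contradicts (C.2). If $t'<t$, then $\alpha'+t'<\alpha+t\le L$, which contradicts Proposition 2 with the two words exchanged. Hence $t'=t$ and $y=x$.

The set $E_\alpha$ is locally closed in a compact metric space, so $v(E_\alpha,t)$ is $\sigma$-compact and therefore Borel. By the preceding paragraph, the restriction of $\nu$ to this set is $v(\cdot,t)_*(\mu|_{E_\alpha})$. Mapping to cores gives $\mu_\alpha=0$.

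By reversal, $\mu_\alpha=0$ also when $q+1-\alpha\le q/2$. At most one index $\alpha$ remains, and (C.1) shows that its term vanishes too. This completes the induction.

**Periodic words.** The measure $\mu$ is now carried by the periodic words. On these, $v(\cdot,1)$ is injective, contains all letters of the word, and satisfies $v(x,t)=v(\theta^{t-1}x,1)$. Hence
$$\nu=v(\cdot,1)_*\big(\lceil d/2\rceil\,\mu+\lfloor d/2\rfloor\,\theta_*\mu\big).$$
It follows that $\nu=0$ and that the measure in parentheses is zero.

For $p=1$, $\theta$ is the identity, so $\mu=0$. For odd $d$, the two coefficients differ while $\mu$ and $\theta_*\mu$ have the same total variation, so again $\mu=0$. In the remaining case, $\theta_*\mu=-\mu$. ∎

## Appendix D. Technical Lemmas

**Lemma 2.** *Let $p\in\{1,2\}$ and $L<d$. If all defects of $x$ lie in $L:(d+1-p-L)$, then $x(t\cdot u)=\tilde x(t+\bar u)$ for every position $t$ and every route $u$.*

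*Proof.* The claim is clear if the route never steps outside $1:d$. Stepping outside at both ends would take at least $d-p+2>L$ steps. By symmetry, suppose that it steps outside $k\ge1$ times, all on the left.

Each such step adds $p$ to the position, so $t\cdot u=t+\bar u+kp$. After the last of them, at most $L-1$ steps remain, so $t\cdot u\le p+L-1$. There is no defect below $L$. Subtracting $p$ from the endpoint $k$ times therefore leaves the value of $\tilde x$ unchanged. ∎

**Lemma 3.** *Let $p\in\{1,2\}$ and $d=2L+1\ge5$. Let $x$ be a word with letters in a real vector space such that $\sum_tx(t\cdot u)=0$ for every route $u$. If $p=2$, then $x=0$. If $p=1$, then $x(t)=x(1)$ for $t\ne L+1$, and $x(L+1)=(1-d)x(1)$.*

*Proof.* For $b\in1:(L-1)$, compare two routes: one step left followed by $b$ steps right, and $b-1$ steps right. They have the same endpoint from every $t\ge2$. From $t=1$ they read $\tilde x(b+p)$ and $\tilde x(b)$, respectively. Hence $b$ is not a defect. Together with the reversed argument, this confines all defects to $L:(L+2-p)$.

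Monotone routes give $M_s:=\sum_{t=1}^d\tilde x(t+s)=0$ for $s\in\{-1,0,1\}$.

For $p=2$, we have $0=M_1-M_{-1}=x(L+2)-x(L)$, so $x$ is periodic. The equations
$$M_0=(L+1)x(1)+Lx(2)=0,\qquad M_1=Lx(1)+(L+1)x(2)=0$$
then give $x=0$.

For $p=1$, the word is constant on each of $1:L$ and $(L+2):d$. The equation $0=M_1-M_0=x(d)-x(1)$ shows that the two constants agree. Finally, $M_0=0$ gives the central letter. ∎
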